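# Revenue-Optimal Price Implementation Can Be Exponentially Slow, and Is NEXPTIME-Complete for Binary Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company moves from its current prices to target prices, and no bill in the target market may grow by more than a factor $1+\delta$ per period. Berger, Grigoriev and van Loon showed how to finish in the fewest periods, and proposed several methods for maximizing the revenue collected on the way. We determine how slow such a revenue-maximizing schedule can be. Suppose that there are $m$ item types, that the target is the unique best price vector, and that each price in an optimal schedule varies by a factor of at most $(1+\delta)^\ell$. Then $\ell$ periods suffice to reach the target, but the worst-case arrival time of the optimal schedule is exactly $2\ell^m-1$. Using the extremal example as a clock, we prove that exact revenue maximization is NEXPTIME-complete when prices are real, $m$ is part of the input and the horizon is written in binary. This holds for every fixed rational $\delta>0$, even if the target is optimal and only two periods away. In the same input model, it is EXPTIME-hard to tell whether the local search of Berger et al. earns at least 99% or at most 1% of the optimum.

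**Keywords:** Gradual price changes, single-minded customers, lower bounds, computational complexity, local search

## 1 Introduction

We work in the model of Berger, Grigoriev and van Loon [2]. There are $m$ item types in unlimited supply and $n$ single-minded customers. Customer $j$ has a fixed fee $d_{j0}\ge0$, a demand vector $d_j\ge0$ and a valuation $b_j$, all rational. At prices $p\in\mathbb R^m_+$ her bill is $p(j)=d_{j0}+d_j\cdot p$, and she buys if $p(j)\le b_j$. The revenue in one period is

$$R(p)=\sum_{j:\,p(j)\le b_j}p(j).$$

We are given current prices $p^0>0$, target prices $p^*$ and a rational $\delta>0$. Throughout, $\lambda=1+\delta$. The *target market* $W^*$ consists of the customers who buy at $p^*$. A *schedule* with horizon $t_{\max}$ is a sequence $p^0,\dots,p^{t_{\max}}$ that obeys two constraints.

**Constraint 1** $\quad p^t(j)\le\lambda p^{t-1}(j)$ for $j\in W^*$ and $1\le t\le t_{\max}$.

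**Constraint 2** $\quad p^{t_{\max}}=p^*$.

By [2, Theorem 1], the smallest feasible horizon is $t_q=\max\{1,\lceil\log_\lambda q\rceil\}$, where $q=\max_{j\in W^*}p^*(j)/p^0(j)$. For a given horizon, a schedule is *optimal* if it maximizes $\Pi=\sum_{t=0}^{t_{\max}}R(p^t)$. Its *arrival time* is the first $t$ with $p^t=p^*$.

The *local search* of [2] chooses in each period a vector of maximum revenue subject to Constraint 1. We use this rule as it is described in the text and the example of that paper. It need not satisfy Constraint 2.

We study three problems.

*Problem 1.* How late can an optimal schedule arrive?

*Problem 2.* Given $t_{\max}$ and a rational $\Pi_0$, decide whether some schedule has $\Pi\ge\Pi_0$.

*Problem 3.* Given an instance, estimate the fraction of the optimum that local search earns.

### 1.1 Related work

Maximizing $R$ for a single period is hard to approximate in general [5, 7] and takes polynomial time for constant $m$ [6]. Its decision version is in NP. For the multi-period problem, Berger et al. [2] give a dynamic program on a price grid, a mixed integer program with $\Theta(nt_{\max})$ binary variables, and the local search. They prove no lower bound for this problem and leave the performance of local search open. In their experiments, optimal schedules arrive at most two periods after $t_q$, and local search earns more than 99% of the optimum.

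Exponentially long ascents are well known in discrete local search; see [3, 8]. In particular, Cohen, Cooper, Kaznatcheev and Wallace [3] exclude shortcuts in a counter by means of intermediate symbols. Our counter uses the same idea. Here it must work when all prices can change at once and can fall arbitrarily far.

Predicting the outcome of discrete local search can be PSPACE-complete [10]. Higher complexity arises when numbers become exponentially long, as in the EXPTIME-completeness of value iteration with a binary horizon, proved by Balaji et al. [1]. Similarly, checking a binary bound on the running time of a linear constraint loop over the integers is coNEXPTIME-complete, but only PSPACE-complete if the transition polyhedron is bounded [12]. Our prices are bounded and real. They store a tape by the Cantor set encoding familiar from Moore [9]. We also use two standard devices, equal-revenue distributions and big-$M$ selector variables.

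### 1.2 Our results

A sequence of positive price vectors has *width at most* $\ell$ if $p^s\le\lambda^\ell p^t$ for all $s,t$. Vector inequalities are coordinatewise, and $\ell$ is a positive integer. If a schedule has width at most $\ell$, then $t_q\le\ell$.

For Problem 1, assume that $p^*$ is the unique maximizer of $R$. We show that an optimal schedule of width at most $\ell$ arrives within $2\ell^m-1$ periods (Theorem 1). This bound is attained for all $m$, $\ell$ and $\delta$, with $O(m\ell^2)$ customers who each demand at most two item types (Theorem 2). The same number is the exact maximum length of a strictly improving local search run of width at most $\ell$.

For Problems 2 and 3, we fix $\delta$, let $m$ be part of the input and write $t_{\max}$ in binary. Problem 2 is then NEXPTIME-complete, even if $p^*$ is the unique maximizer and $t_q=2$ (Theorem 3). Consequently, without any complexity assumption, the integer program of [2] has no equivalent that can be constructed in polynomial time. An exact price grid may also need exponentially many digits (Corollary 1). Problem 3 is EXPTIME-hard even if the fraction is promised to be at least $1-\varepsilon$ or at most $\varepsilon$ (Theorem 4).

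Theorems 2 and 3 concern exact optimality and rely on small revenue differences. This is unavoidable for long horizons: if $p^*$ maximizes $R$, a fastest schedule loses at most $t_qR(p^*)$.

## 2 Arrival time

In every instance, Constraint 1 follows from

$$p^t\le\lambda p^{t-1}.\tag{1}$$

**Theorem 1.** *(a) If $p^*$ is the unique maximizer of $R$, every optimal schedule of width at most $\ell$ has arrival time $s\le2\ell^m-1$.*

*(b) If $p^0,\dots,p^s$ is a local search run of width at most $\ell$ with strictly increasing revenue, then $s\le 2\ell^m-1$.*

*Proof.* We first show that there are no indices $t+2\le u\le s$ with $p^u\le\lambda p^t$. In case (a), we could delete $p^{t+1},\dots,p^{u-1}$ and append equally many copies of $p^*$. This gives a schedule of strictly larger revenue. In case (b), the vector $p^u$ would be available in period $t+1$, although $R(p^u)>R(p^{t+1})$.

For each item type, the prices used lie in an interval $[\alpha,\lambda^\ell\alpha]$. Partition it into $\ell$ intervals whose endpoints have ratio $\lambda$. This gives $\ell^m$ boxes. Two vectors $p^t,p^u$ in one box satisfy $p^u\le\lambda p^t$, so among $p^0,\dots,p^s$ they must be consecutive. Each box therefore contains at most two of these vectors, and $s+1\le2\ell^m$. □

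We now construct an instance that puts two vectors in every box. All fees are zero from here on, and we write a customer as a pair (demand, valuation). In each of our instances, every item type has a target customer who demands only that type. Constraint 1 is then *equivalent* to (1).

### 2.1 A counter

Let

$$L=2\ell^m-1,\qquad \Lambda=\lambda^\ell,\qquad \rho=1+\frac{\delta}{2\ell\lambda}.$$

Then $\rho^{2\ell}\le e^{\delta/\lambda}\le\lambda$. For a *digit* $c\in\{0,\dots,\ell-1\}$ and a *mark* $\sigma\in\{-1,0,1\}$, put

$$v(c,\sigma)=(\lambda\rho^2)^c\rho^{\sigma+1}.$$

These $3\ell$ distinct numbers form a set $V$ with minimum $1$ and maximum $\bar v=\lambda^{\ell-1}\rho^{2\ell}\le\Lambda$. Call a pair $(v,v')\in V^2$ *compatible* if

- $v$ has mark $-1$ exactly when $v'=1$, and
- $v$ has mark $+1$ exactly when $v'=\bar v$.

Let $S$ be the set of $x\in V^m$ such that $x_m$ has a nonzero mark and all pairs $(x_k,x_{k+1})$ are compatible. The digits of $x$ and its last mark determine all other marks, from right to left. Thus each digit string $c=(c_1,\dots,c_m)$ gives exactly two elements of $S$:

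- $c^-$ has mark $-1$ at those positions after which all digits are $0$;
- $c^+$ has mark $+1$ at those positions after which all digits are $\ell-1$.

In both cases position $m$ is included, and the remaining marks are $0$. List the digit strings lexicographically, with $c^-$ before $c^+$, to obtain $S=\{x^0,\dots,x^L\}$. We set $x^t=x^L$ for $t>L$.

**Lemma 1.** *The vectors $x^0,\dots,x^L$ increase lexicographically. For $i<j\le L$, we have $x^j\le\lambda x^i$ if and only if $j=i+1$.*

*Proof.* For one digit string, $c^-\le c^+\le\rho^2c^-\le\lambda c^-$, and the last coordinates of $c^-$ and $c^+$ differ.

Now let $x,y\in S$ have digit strings $c<c'$ that first differ at position $k$. As $c_k<\ell-1$, all earlier marks of $x$ are at most $0$. As $c'_k>0$, all earlier marks of $y$ are at least $0$. Hence $x_h\le y_h$ for $h<k$. Moreover,

$$y_k/x_k\ge(\lambda\rho^2)\rho^{-2}=\lambda.$$

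So $x$ precedes $y$ lexicographically, and $y\le\lambda x$ requires equality in this estimate. Equality holds exactly when $c'_k=c_k+1$, the mark of $x_k$ is $+1$ and the mark of $y_k$ is $-1$. This says that $c'$ is the successor of $c$, that $x=c^+$ and that $y=(c')^-$. In that case $x$ and $y$ agree before position $k$, and all entries of $y$ after position $k$ equal $1$. Thus $y\le\lambda x$. □

*Example 1.* For $m=\ell=2$, the list is

$$(1,1),\ (\rho,\rho^2),\ (\rho,\lambda\rho^2),\ (\rho^2,\lambda\rho^4),\ (\lambda\rho^2,1),\ (\lambda\rho^3,\rho^2),\ (\lambda\rho^3,\lambda\rho^2),\ (\lambda\rho^4,\lambda\rho^4).$$

The last vector is two periods away from the first. Reaching it within the list takes seven.

### 2.2 A market for the counter

A *test* for a set $X\subseteq\mathbb R^m_+$ is a group of customers whose total payment is at most $1$ everywhere and equals $1$ exactly on $X$. Multiplying a customer's demand and valuation by a positive number multiplies her payment by that number. Hence tests can be averaged, which gives a test for the intersection of their sets.

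Let $a\ge0$ be a vector and let $U=\{u_1<\dots<u_r\}$ be a set of positive numbers. Put $w_i=1/u_i-1/u_{i+1}$ for $i<r$, and $w_r=1/u_r$. The customers $(w_ia,w_iu_i)$ pay nothing if $a\cdot p>u_r$. Otherwise they pay in total

$$\frac{a\cdot p}{\min\{u\in U:u\ge a\cdot p\}}.\tag{2}$$

They therefore form a test for the condition $a\cdot p\in U$.

Let $\theta=(\rho-1)/(2\Lambda)<1/2$. Distinct elements of $V$ differ by at least $\rho-1$ and by less than $\Lambda$, and $\Lambda\sum_{i\ge1}\theta^i<\rho-1$. It follows that $(v,v')\mapsto v+\theta v'$ is injective on $V^2$. It also follows that $g(p)=\sum_k\theta^kp_k$ is strictly increasing in the lexicographic order on $V^m$.

Define

$$Z=V\cup\lambda V\cup(V+\theta V),\qquad \gamma=1-\max\{u/u':u,u'\in Z,\ u<u'\},$$

and put $\tau=\gamma/(L+2)$ and $\kappa=\tau/\Lambda$. The *counter market* contains $2m-1$ tests of the form (2), for the following conditions:

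- $p_k\in V$, for each $k<m$;
- $p_m$ is an element of $V$ with a nonzero mark;
- $p_k+\theta p_{k+1}\in\{v+\theta v':(v,v')\text{ compatible}\}$, for each $k<m$.

Together these conditions describe $S$. The market also contains the *bonus customers* $(\kappa\theta^ke_k,\kappa\theta^k\Lambda)$, where $e_k$ is the $k$th unit vector. They pay at most $\min\{\kappa g(p),\tau\}$ in total, and on $S$ all of them buy. Write $R_0$ for the revenue function of this market. Then

$$R_0(p)\le 2m-1+\tau\quad\text{for all }p,\qquad R_0(x^i)=2m-1+\kappa g(x^i).\tag{3}$$

**Lemma 2.** *(a) We have $R_0(x^0)<\dots<R_0(x^L)$, and $x^L$ is the unique maximizer of $R_0$.*

*(b) For every $t\ge0$, the unique maximizer of $R_0$ subject to $p\le\lambda x^t$ is $x^{t+1}$.*

*(c) For every $H$, among all sequences $p^0=x^0,p^1,\dots,p^H$ satisfying (1), the sum $\sum_tR_0(p^t)$ is uniquely maximized by $x^0,\dots,x^H$.*

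*Proof.* Call $p$ *bad* if the tests pay at most $2m-1-\gamma$ in total. Then

$$R_0(p)\le2m-1-\gamma+\tau<R_0(x^0).\tag{4}$$

Say that $p$ is *near* $x\in S$ if $(1-\gamma)x_k<p_k\le x_k$ for all $k$. In that case $R_0(p)\le2m-1+\kappa g(p)\le R_0(x)$, with equality throughout only for $p=x$.

We claim that a vector $p$ that is not bad is near an element of $S$. Each test pays more than $1-\gamma$ at $p$. By (2), there is an $x\in V^m$ with a nonzero last mark such that $(1-\gamma)x_k<p_k\le x_k$ for all $k$. The number $p_k+\theta p_{k+1}$ then lies in $((1-\gamma)u,u]$ for $u=x_k+\theta x_{k+1}$. By its own test, it also lies in such an interval with $u=v+\theta v'$ for a compatible pair $(v,v')$. These intervals are disjoint for distinct $u\in Z$. Hence $(x_k,x_{k+1})=(v,v')$, and $x\in S$.

Next, suppose that $p$ is near $x^i$, that $p'$ is near $x^j$, where $i,j\le L$, and that $p'\le\lambda p$. Then $(1-\gamma)x^j_k<\lambda x^i_k$ for all $k$. Both $x^j_k$ and $\lambda x^i_k$ belong to $Z$, so $x^j_k\le\lambda x^i_k$. Lemma 1 gives

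$$j\le i+1.\tag{5}$$

The values $R_0(x^i)$ increase by (3) and Lemma 1. Statements (a) and (b) now follow from (4), the claim and (5).

For (c), suppose first that no $p^t$ is bad. By (5), each $p^t$ is near some $x^i$ with $i\le t$. Thus $R_0(p^t)\le R_0(x^t)$, with equality only for $p^t=x^t$. Now suppose that some vector is bad, and consider the differences $R_0(p^t)-R_0(x^t)$. The difference in a bad period is at most $\tau-\gamma$. Every other difference is at most $\tau$ if $t<L$, and at most $0$ if $t\ge L$. Their sum is at most $(L+1)\tau-\gamma<0$. □

**Theorem 2.** *For every rational $\delta>0$ and all integers $m,\ell\ge1$, there is an instance with $m$ item types and $O(m\ell^2)$ customers, each demanding at most two types, in which $p^*$ is the unique maximizer of $R$ and $t_q=\ell$. For every $t_{\max}\ge2\ell^m-1$, its optimal schedule is unique, has width at most $\ell$ and has arrival time $2\ell^m-1$. Local search produces the same schedule, and its revenue increases strictly until arrival.*

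*Proof.* Take the counter market with $p^0=x^0=(1,\dots,1)$ and $p^*=x^L=(\bar v,\dots,\bar v)$. Each test has at most $9\ell^2$ customers. The bonus customers belong to $W^*$, so Constraint 1 is equivalent to (1). Since $q=\bar v\in(\lambda^{\ell-1},\lambda^\ell]$, we have $t_q=\ell$. The remaining statements follow from $S\subseteq[1,\lambda^\ell]^m$ and Lemma 2. □

For fixed $\delta$, this market can be written down in time polynomial in $m$ and $\ell$.

## 3 Complexity of maximizing total revenue

We add item types whose prices perform one step of a Turing machine whenever the counter advances. The revenue function is the same in all periods, and consecutive periods are linked only by the inequality (1). To pass information on exactly, we store each number in two prices with a prescribed sum. When that sum has to grow by the full factor $\lambda$, both prices must do so.

### 3.1 Encoding a computation

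Let $P_1,\dots,P_r\subseteq[1,C]^\nu$ be polytopes given by rational inequalities, where $C\ge\lambda$ is rational. We add $r$ *selector* prices $s_1,\dots,s_r$ and one *balancing* price $w$. The *lift* of a point $y\in P_i$ through $P_i$ is the vector $(y,s,w)$ with

$$s_i=\lambda,\qquad s_{i'}=1\ \ (i'\ne i),\qquad w=\lambda-\delta\,\frac{\sum_ky_k+\sum_{i'}s_{i'}}{(\nu+r)C}.$$

All added prices lie in $[1,\lambda]$. They therefore satisfy (1) automatically when we move from one lift to another.

**Lemma 3.** *A test for the set of all lifts can be constructed in polynomial time. For each item type, it contains a customer who demands only that type and buys at every lift.*

*Proof.* Write the equation for $w$ as $h\cdot p=1$, where all $M=\nu+r+1$ entries of $h$ are positive. Take the customer $(Mh,M)$ and the $M$ customers $(h_ke_k,1)$. If $h\cdot p\le1$, all of them buy and pay $(M+1)h\cdot p$ in total. Otherwise they pay at most $M$. After scaling, they form a test for this hyperplane, and they include the required single-item customers.

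On the hyperplane, any linear inequality can be made homogeneous and scaled to the form $a\cdot p\le0$ with $|a_k|<h_k$ for all $k$. The three customers

$$(2h,2),\qquad(h+a,1),\qquad(h-a,2)$$

have positive demands. If $h\cdot p>1$, they pay at most $3$. If $h\cdot p\le1$, the first and the third buy, and the three bills add up to $4h\cdot p$. The payment is thus at most $4$, with equality exactly when $h\cdot p=1$ and $a\cdot p\le0$. So we can test any linear inequality on the hyperplane.

Use (2) to test $s_i\in\{1,\lambda\}$ for all $i$, and to test $\sum_is_i=r+\delta$. These conditions say that exactly one selector equals $\lambda$. For each inequality $f\cdot y\le f_0$ defining $P_i$, test

$$f\cdot y\le f_0+\frac{C\|f\|_1+|f_0|}{\delta}\,(\lambda-s_i).$$

This is the original inequality if $s_i=\lambda$, and it holds on all of $[1,C]^\nu$ if $s_i=1$. The average of all these tests is the required test. □

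We use Turing machines with one two-way infinite tape over $\{0,1\}$, where $0$ is the blank. We may assume that every configuration has a successor and that all successors of accepting configurations are accepting. We may also assume that the initial configuration $y_0$ has a single successor $y_1$, which is not accepting.

Every language in NEXPTIME has such a machine with the following property, for some $\mu\ge2$ polynomial in the input length. Started on a suitable encoding of a yes-input, it can accept within $2^\mu$ steps, and on a no-input it never accepts. For a language in EXPTIME, the machine can be taken deterministic.

Encode a bit sequence $\alpha_1\alpha_2\dots$ by the number $\sum_i2\alpha_i3^{-i}$. A configuration becomes a point $y=(\omega,\xi,\eta)\in[0,1]^3$. Here $\omega$ is a rational name for the state, $\xi$ encodes the tape to the left of the head, read outwards, and $\eta$ encodes the rest, starting at the head.

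Consider an instruction that reads $\alpha$ in state $\omega$, writes $\alpha'$ and enters state $\omega'$. For each value $\beta$ of the bit to the left of the head, define a polytope $\Delta\subseteq[0,1]^6$ of pairs $(y,y')$. It fixes the two states and requires

$$2\beta\le3\xi\le2\beta+1,\qquad2\alpha\le3\eta\le2\alpha+1,$$

$$(\xi',\eta')=\begin{cases}\big((\xi+2\alpha')/3,\ 3\eta-2\alpha\big)&\text{for a move to the right,}\\ \big(3\xi-2\beta,\ (3\eta-2\alpha+2\alpha'+6\beta)/9\big)&\text{for a move to the left.}\end{cases}$$

If $y$ is a configuration, then $(y,y')$ lies in one of these polytopes exactly when $y'$ is a successor of $y$. For a deterministic machine, the polytopes are pairwise disjoint.

We store configurations by the injective affine map

$$E(y)=(\mathbf 1+\delta y,\ \lambda\mathbf 1-\delta y)\in[1,\lambda]^6.$$

Its essential property is that

$$E(\tilde y)\le E(y)\quad\text{implies}\quad\tilde y=y.\tag{6}$$

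Take the counter with $\mu$ item types and $\ell=2$, so that $L=2^{\mu+1}-1$. For $t<L$, we have $x^t_1\le\bar v/\rho$, and the mark of $x^t_\mu$ is $-1$ for even $t$ and $+1$ for odd $t$. For $t\ge L$, we have $x^t_1=\bar v$.

To the counter prices $x$ we add a *signal* price $z$ and two *registers* $A_0,A_1$ of six prices each. Fix an integer $N\ge2$. We define the following polytopes inside the box $[1,\lambda^N]^{\mu+13}$.

- There is a *running polytope* for each $\Delta$ and each $v\in V$ with a nonzero mark. Put $\pi=0$ if this mark is $-1$, and $\pi=1$ otherwise. The polytope requires
$$x_1\le\bar v/\rho,\qquad x_\mu=v,\qquad(A_{1-\pi},A_\pi)=(\lambda E(y),E(y'))\ \text{ for some }(y,y')\in\Delta.$$
It also requires $z\ge\lambda$ if the new state of $\Delta$ is accepting, and $z=1$ if it is not.
- The polytope $F_{\rm yes}$ requires $x_1=\bar v$, $A_0=A_1=\mathbf 1$ and $z\ge\lambda^2$.
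- The polytope $F_{\rm no}$ requires $x_1=\bar v$, $A_0=A_1=\mathbf 1$ and $z=1$. It is used only in Section 3.3.

Since $y$ and $y'$ are affine functions of the registers, all these polytopes have explicit descriptions of polynomial size. Let $Q(p)$ be the payment of the test that Lemma 3 gives for them.

Let $p^0$ be a lift of the point with $x=x^0$, $z=1$, $A_0=E(y_1)$ and $A_1=\lambda E(y_0)$. Let $p^*$ be the lift of the point of $F_{\rm yes}$ with $x=x^L$ and $z=\lambda^N$. In any market containing the test $Q$, Lemma 3 shows that Constraint 1 is equivalent to (1). All prices in $p^0$ and $p^*$ lie in $[1,\lambda^N]$, and the signal rises from $1$ to $\lambda^N$. Hence $t_q=N$.

For $t<L$, a lift with counter part $x^t$ *holds* the configuration $y$ if $A_{t\bmod2}=E(y)$. Its signal is at least $\lambda$ if $y$ is accepting, and equals $1$ otherwise. Note that $p^0$ holds $y_1$.

**Lemma 4.** *Let $1\le t<L$. Let $p$ be a lift with counter part $x^{t-1}$ and signal $z$ that holds a configuration $y$. The lifts $p'\le\lambda p$ with counter part $x^t$ are exactly the lifts of the following points. Their registers are*

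$$A'_{(t-1)\bmod2}=\lambda E(y),\qquad A'_{t\bmod2}=E(y'),$$

*where $y'$ is a successor of $y$. Their signal satisfies $\lambda\le z'\le\min\{\lambda z,\lambda^N\}$ if $y'$ is accepting, and $z'=1$ otherwise.*

*Proof.* A lift with counter part $x^t$ comes from a running polytope with $\pi=t\bmod2$. So $A'_{1-\pi}=\lambda E(\tilde y)$ and $A'_\pi=E(y')$ for a pair $(\tilde y,y')$ in some $\Delta$. In $p$, register $1-\pi$ equals $E(y)$. Thus $p'\le\lambda p$ and (6) give $\tilde y=y$, and $y'$ is a successor of $y$. The bounds on $z'$ are those of the polytope and of (1).

Conversely, each stated point lies in a running polytope. Its counter part satisfies (1) by Lemma 1. Its register $1-\pi$ and its signal satisfy (1) by definition. All other prices of its lift are at most $\lambda$, while all prices in $p$ are at least $1$. □

### 3.2 Optimal schedules

**Theorem 3.** *Fix a rational $\delta>0$. With $m$ part of the input and $t_{\max}$ in binary, Problem 2 is NEXPTIME-complete. Hardness holds with zero fees and $t_q=2$, under either of the following further restrictions:*

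*(a) $p^*$ is the unique maximizer of $R$;*

*(b) both $p^0$ and $p^*$ maximize $R$, and $\Pi_0=(t_{\max}+1)R(p^*)$.*

*Proof.* For membership, guess a set $W^t$ of customers for each period. Consider the linear system consisting of nonnegativity, Constraints 1 and 2, the inequalities $p^t(j)\le b_j$ for $j\in W^t$, and

$$\sum_t\sum_{j\in W^t}p^t(j)\ge\Pi_0.$$

Buyers outside $W^t$ can only add revenue. So the answer is yes if and only if some guess gives a feasible system. The system has exponential size, and linear programming decides its feasibility in exponential time.

For hardness under (a), let $N=2$, omit $F_{\rm no}$, and take the market with revenue

$$R(p)=R_0(x)+Q(p).$$

The vector $p^*$ maximizes both terms. Every maximizer of $R$ must therefore be a lift with counter part $x^L$, and $p^*$ is the only such lift. Put

$$t_{\max}=L,\qquad\Pi_0=\sum_{t=0}^L\big(R_0(x^t)+1\big).$$

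This threshold can be computed in polynomial time. Indeed, by (3) it suffices to count how often each value occurs in each coordinate of $S$. At position $k$, each digit occurs $2^{k-1}$ times with each nonzero mark and $2^\mu-2^k$ times with mark $0$.

By Lemma 2(c), a schedule earns at least $\Pi_0$ exactly when every $p^t$ is a lift with counter part $x^t$. By Lemma 4, the vectors $p^0,\dots,p^{L-1}$ then hold successive configurations $y_1,\dots,y_L$ of a computation. Conversely, every computation gives such a sequence of vectors. The last step $p^*\le\lambda p^{L-1}$ is possible exactly when the signal in period $L-1$ is at least $\lambda$, that is, when $y_L$ is accepting. Since $L\ge2^\mu$, the threshold is attained exactly for yes-inputs.

For (b), remove the bonus customers and keep $t_{\max}=L$. Now $R\le2\mu$, with equality exactly at the lifts whose counter part lies in $S$. These include $p^0$ and $p^*$. By Lemma 1, a schedule that moves within $S$ from $x^0$ to $x^L$ in $L$ steps must use $x^t$ in period $t$. The preceding argument then applies with $\Pi_0=2\mu(L+1)$. □

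When $p^*$ maximizes $R$, call $(t_{\max}+1)R(p^*)-\Pi$ the *loss* of a schedule.

**Corollary 1.** *In the setting of Theorem 3, the following statements hold unconditionally.*

*(a) No polynomial-time algorithm converts instances of Problem 2 into equivalent mixed integer linear feasibility problems.*

*(b) No polynomial-time algorithm approximates the value of the minimum loss within any finite factor.*

*(c) There are instances with arbitrarily large $t_{\max}$, of size polynomial in $\log t_{\max}$, in which every equally spaced price grid containing an optimal schedule has spacing at most $2\delta\,3^{-t_{\max}}$.*

*Proof.* The nondeterministic time hierarchy gives $\mathrm{NP}\ne\mathrm{NEXPTIME}$ [4, 11]. Mixed integer linear feasibility is in NP, which proves (a). An approximation as in (b) would decide whether the minimum loss is zero, contradicting Theorem 3(b).

For (c), apply the construction to a machine that starts on a blank tape, writes a $1$ and moves right. It then enters an accepting state and keeps moving right over zeros. Its configuration $y_L$ has $\xi=2\cdot3^{-L}$. In every optimal schedule, one fixed item type therefore has price $1+2\delta\,3^{-L}$ in period $L-1$ and price $1$ in period $L=t_{\max}$. □

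### 3.3 Local search

A run of local search can be computed in exponential time when $t_{\max}$ is given in binary. In each period, the maximum is attained at a vertex of the arrangement formed by the valuation, growth and nonnegativity constraints. These vertices can be enumerated, with ties resolved by the order of enumeration. Each solves a linear system whose matrix comes from the input, so the length of the prices, written over a common denominator, grows by only polynomially many bits per period. We show that even a rough prediction of the outcome is as hard as any exponential-time computation.

**Theorem 4.** *Fix rationals $\delta>0$ and $0<\varepsilon<1/2$. With $m$ part of the input and $t_{\max}$ in binary, it is EXPTIME-hard to distinguish between the following cases:*

*(i) local search reaches $p^*$ within the horizon and earns at least a fraction $1-\varepsilon$ of the optimum;*

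*(ii) local search never reaches $p^*$ and earns at most a fraction $\varepsilon$ of the optimum.*

*This holds even if all fees are zero, $p^*$ is the unique maximizer of $R$, the value $t_q$ depends only on $\delta$ and $\varepsilon$, and local search encounters no ties.*

*Proof.* Use a deterministic machine and include $F_{\rm no}$. Choose $N\ge2$ with $\lambda^N\ge2(2+\lambda)/\varepsilon$. Add two customers who demand only the signal item, namely $(\delta e_z,\delta)$ and $(e_z,\lambda^N)$. Their total payment is

$$\psi(z)=\begin{cases}\lambda z&\text{if }z\le1,\\ z&\text{if }1<z\le\lambda^N,\\0&\text{otherwise.}\end{cases}$$

If the current signal is $1$, the admissible signals that maximize $\psi$ are exactly $1$ and $\lambda$. If the current signal is $z\in[\lambda,\lambda^N]$, the only maximizer is $\min\{\lambda z,\lambda^N\}$, which is at least $\lambda^2$.

Scale the counter market so that the total revenue is

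$$R(p)=\frac{R_0(x)}{2\mu}+Q(p)+\psi(z).$$

The first two terms are each at most $1$. The vector $p^*$ is the only one that maximizes all three terms, so it is the unique maximizer of $R$.

We claim that in each period $t\ge1$ exactly one admissible vector maximizes all three terms over the admissible set. We also claim that it is a lift with counter part $x^t$, and that it holds $y_{t+1}$ if $t<L$. This vector is then the unique choice of local search.

We argue by induction on $t$. By Lemma 2(b), the first term is maximal exactly when the counter part is $x^t$. The second term equals its upper bound exactly at lifts.

For $t<L$, Lemma 4 describes the admissible lifts with this counter part. Determinism fixes the registers and the selectors. Exactly one of the permitted signals maximizes $\psi$:

- it is $1$ if $y_{t+1}$ is not accepting;
- it is $\lambda$ if $y_{t+1}$ is the first accepting configuration;
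- it is $\min\{\lambda z^{t-1},\lambda^N\}$ if $y_t$ is already accepting.

The balancing price is then determined as well.

For $t\ge L$, the lifts with counter part $x^L$ come from $F_{\rm no}$ or $F_{\rm yes}$. Their registers equal $\mathbf 1$, and their signal is $1$ or at least $\lambda^2$. Again exactly one admissible maximizer of $\psi$ qualifies, and the corresponding lift satisfies (1). This proves the claim.

Let $t_{\max}=\lceil(L+N)/\varepsilon\rceil$, and let $\Pi^*$ be the optimal total revenue. If the machine accepts, then $z^{L-1}\ge\lambda$, and hence $p^t=p^*$ for all $t\ge L+N$. Local search earns at least

$$(t_{\max}+1-L-N)R(p^*)\ge(1-\varepsilon)(t_{\max}+1)R(p^*)\ge(1-\varepsilon)\Pi^*.$$

If the machine does not accept, the signal stays at $1$ forever, and local search earns at most $(t_{\max}+1)(2+\lambda)$. A fastest schedule reaches $p^*$ after $t_q=N$ periods and can remain there. Therefore

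$$\Pi^*\ge(t_{\max}+1-N)\lambda^N\ge\tfrac12(t_{\max}+1)\lambda^N\ge(t_{\max}+1)(2+\lambda)/\varepsilon.\qquad\square$$

## 4 Conclusion

Knowing the best price vector, and being able to reach it quickly, does not make the best route to it short or easy to find. If that vector is unique, optimal schedules of width at most $\ell$ have worst-case arrival time exactly $2\ell^m-1$. With real prices, arbitrarily many item types and a binary horizon, exact revenue maximization is NEXPTIME-complete, and estimating the performance of local search on a given instance is EXPTIME-hard.

Both reductions use a growing number of item types and finely tuned demands. We do not know whether they can be carried out with demands in $\{0,1\}$, or with a constant number of item types when $\delta$ is part of the input.

## References

1. N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, *On the complexity of value iteration*, Proceedings of ICALP 2019; arXiv:1807.04920.
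2. A. Berger, A. Grigoriev, and J. van Loon, *Price strategy implementation*, METEOR Research Memorandum RM/08/035, Maastricht University, 2008.
3. D. A. Cohen, M. C. Cooper, A. Kaznatcheev, and M. Wallace, *Steepest ascent can be exponential in bounded treewidth problems*, arXiv:1911.08600, 2019.
4. S. A. Cook, *A hierarchy for nondeterministic time complexity*, Journal of Computer and System Sciences 7 (1973), 343–353.
5. E. D. Demaine, U. Feige, M. T. Hajiaghayi, and M. R. Salavatipour, *Combination can be hard: Approximability of the unique coverage problem*, Proceedings of SODA 2006, pp. 162–171.
6. A. Grigoriev, J. van Loon, M. Sviridenko, M. Uetz, and T. Vredeveld, *Bundle pricing with comparable items*, Proceedings of ESA 2007, Lecture Notes in Computer Science, vol. 4698, pp. 475–486.
7. V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry, *On profit-maximizing envy-free pricing*, Proceedings of SODA 2005, pp. 1164–1173.
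8. A. Kaznatcheev and W. Volgering, *All ascents exponential from valued constraint graphs of pathwidth three*, arXiv:2601.16156, 2026.
9. C. Moore, *Unpredictability and undecidability in dynamical systems*, Physical Review Letters 64 (1990), 2354–2357.
10. C. H. Papadimitriou, A. A. Schäffer, and M. Yannakakis, *On the complexity of local search*, Proceedings of STOC 1990, pp. 438–445.
11. J. I. Seiferas, M. J. Fischer, and A. R. Meyer, *Separating nondeterministic time complexity classes*, Journal of the ACM 25 (1978), 146–167.
12. *On the termination of linear constraint loops*, preprint, arXiv:2612.20477, 2026.
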